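# Limits of Artificial Noise Injection: Optimal Noise for Sibson Leakage and Key Recovery at Independent Leakage Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—Artificial noise protects a device against side-channel attacks (SCAs) at a cost in power. Woo *et al.* optimized the allocation of independent Gaussian noise for mutual information and for Sibson mutual information of order $\alpha$. We determine how much more power can be saved for $\alpha>1$ when the noise may have any joint distribution. Throughout, the leakage points are independent and the physical noise is Gaussian.

For Gaussian inputs and fixed finite $\alpha$, we find the minimum leakage of $m$ points to within $O(\log m)$ nats. The largest possible power saving is exactly a factor $e\,\alpha^{-1/(\alpha-1)}$, approached with many points at high signal-to-noise ratio (SNR). For arbitrary inputs with finite leakage, we give a single-letter lower bound that is always convex in the noise power and is asymptotically attained when the points are repeated. For deterministic leakage with at most $q$ levels per point, the worst-case saving at a given key-recovery exponent is a factor $\Theta(\log q)$. For a fixed set of such points, the saving tends to a factor $6/\pi$ as the budget grows.

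**Index Terms**—Side-channel attacks, Sibson mutual information, maximal leakage, worst-case additive noise.

## I. Introduction

A side-channel attacker learns about a secret key from physical measurements of a device. The designer can degrade these measurements by injecting noise, but the injected power may far exceed that of the computation being protected. It is therefore important to know the least leakage that a given power budget allows.

Woo *et al.* [1] treated this as an allocation problem for independent Gaussian noise. They solved it for Gaussian inputs by *dual water-filling*, and for other inputs under a convexity condition. They also carried the Gaussian solution over to Sibson mutual information [1, Corollary 1], whose orders $\alpha>1$ bound the probability of key recovery. Their theoretical reason for using Gaussian noise is that it minimizes Shannon mutual information for a Gaussian input. This leaves open whether it is a good choice at other orders.

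We answer this question for independent leakage points and $\alpha>1$. Our lower bounds apply to every noise vector that is independent of the signal. They are matched asymptotically by one construction: take independent noise that may exceed the budget, and condition it on meeting the budget.

For Gaussian inputs, this gives a modified water-filling rule (Theorem 1). The solution of [1] can be improved by a power factor of up to $e\,\alpha^{-1/(\alpha-1)}$, and by no more (Corollary 1). For arbitrary inputs, it gives a convex allocation problem with no convexity hypothesis (Theorem 2). We then study the key-recovery probability itself for deterministic $q$-level leakage. There the worst-case factor is of order $\log q$, and reaching it requires dependent noise (Theorem 3).

## II. System Model and Background

### A. Side-Channel Model

Let $(U_i,X_i)$, $i=1,\dots,m$, be independent pairs, where $U_i$ is secret and $X_i$ is its real-valued leakage. The attacker observes

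$$Y^m=X^m+N^m+Z^m.$$

The physical noises $Z_i\sim\mathcal N(0,\mathsf Z_i)$, with $\mathsf Z_i>0$, are independent of each other and of the pairs. The artificial noise $N^m$ is independent of all these variables. Its law is known to the attacker and is arbitrary subject to $\mathbb E\|N^m\|^2\le\mathsf N_0$, where $\mathsf N_0>0$. Logarithms are natural, and $G,G_i$ denote independent standard normal variables.

### B. Leakage Metrics and Related Work

*1) Sibson Mutual Information:* For $\alpha\in(1,\infty]$, let $\beta=\alpha/(\alpha-1)$, with $\beta=1$ at $\alpha=\infty$. Then [2]

$$I_\alpha(U^m;Y^m)=\beta\log F,\qquad F=\int\big\|f(y^m|U^m)\big\|_\alpha\,dy^m, \tag{1}$$

where $\|\cdot\|_\alpha$ is the $L^\alpha$ norm over the secret. We assume that (1) is finite without artificial noise, and that the secrets are finite-valued when $\alpha=\infty$. Let $L_\alpha(\mathsf N_0)$ be the infimum of (1) over all admissible noises.

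For independent noise, (1) equals the sum of the per-point leakages, which is the objective of [1]. For dependent noise, it is the joint quantity (1) that controls the attacker: a uniform key in $\mathcal U$ is recovered with probability $P_s\le F|\mathcal U|^{-1/\beta}$ [3].

Sibson information under Gaussian noise is studied in [2], [4]. The closest precursor of our Gaussian result is due to Bunte and Lapidoth [5]. They showed that, for $\alpha>1$, the largest Rényi entropy rate under a marginal moment constraint equals the largest Shannon entropy. Our high-SNR constant reflects their result, which involves no channel or allocation.

*2) Maximal Leakage:* For a uniform finite key and $\alpha=\infty$, we have the identity $P_s=F/|\mathcal U|$ [6]. This metric is set aside in [1] because it diverges for the continuous inputs considered there, but it is finite for a finite key. Shamai and Verdú [7] found the power-constrained noise that maximizes the error probability for one binary input. Pääkkönen [8] showed that uniform noise minimizes maximal leakage under a moment budget for a scalar input confined to an interval. Both results concern a single leakage point.

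### C. A Tensorization Inequality

Let $w_i(\cdot|u)$ be the density of $X_i+Z_i$ given $U_i=u$. For a finite positive measure $V$ on $\mathbb R$, define

$$F_i(V)=\int\Big\|\int w_i(y-n|U_i)\,V(dn)\Big\|_\alpha dy,$$

and extend $F$ to measures on $\mathbb R^m$ in the same way. These functionals are homogeneous, convex and monotone, and $F$ is multiplicative on product measures. Hence, if independent noises with laws $V_i$ are conditioned on an event of probability $p$, the resulting noise satisfies

$$F\le p^{-1}\prod_iF_i(V_i). \tag{2}$$

Conditioning on a power constraint is a classical device for codebooks [9]. Our lower bounds use Minkowski's inequality in the manner of Beckner [10].

**Lemma 1.** *Suppose that $F_i(V)\ge c_i\int e^{-\mu_in^2}V(dn)$ for every $i$ and $V$, where $c_i>0$ and $\mu_i\in[0,\infty]$. Then every noise satisfies*

$$\log F\ge\sum_i\big(\log c_i-\mu_i\mathbb E[N_i^2]\big).$$

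*Here $e^{-\infty\cdot n^2}=\mathbf 1\{n=0\}$ and $\infty\cdot0=0$.*

*Proof:* Let $V$ be a finite measure on $\mathbb R^m$. Let primes denote the first $m-1$ coordinates, so that $w'=\prod_{i<m}w_i$. Define a measure on $\mathbb R$ by

$$V_{u',y'}(A)=\int w'(y'-n'|u')\,\mathbf 1\{n_m\in A\}\,V(dn^m).$$

Since $U'$ and $U_m$ are independent, the norm in (1) is an iterated norm. Minkowski's inequality moves the integral over $y_m$ inside the norm over $U'$:

$$F(V)\ge\int\big\|F_m(V_{U',y'})\big\|_\alpha dy'\ge c_m\int\Big\|\int w'(y'-n'|U')\,e^{-\mu_mn_m^2}\,V(dn^m)\Big\|_\alpha dy'.$$

The last integral is the functional $F$ for $m-1$ points, evaluated at a marginal of $e^{-\mu_mn_m^2}V$. By induction, $F(V)\ge\prod_ic_i\int e^{-\sum_i\mu_in_i^2}\,dV$. Jensen's inequality completes the proof. ∎

## III. Optimal Artificial Noise over All Distributions

### A. Gaussian Input Distribution

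Let $U_i=X_i\sim\mathcal N(0,\mathsf P_i)$ with $\mathsf P_i>0$, and let $1<\alpha<\infty$. Gaussian artificial noise of variance $v$ gives the leakage [2]

$$C_i(v)=\frac12\log\Big(1+\frac{\alpha\mathsf P_i}{v+\mathsf Z_i}\Big).$$

Let $\Gamma(\mathsf N_0)$ be the minimum of $\sum_iC_i(\mathsf N_i)$ under the budget. This is the value achieved in [1, Corollary 1].

For $\nu>0$, set $\mathsf V_i=0$ if $\mathsf Z_i+\mathsf Z_i^2/(\alpha\mathsf P_i)\ge1/\nu$. Otherwise, let $\mathsf V_i$ be the positive solution of

$$\mathsf Z_i+\frac{\mathsf V_i}{\alpha}+\frac{(\mathsf V_i+\mathsf Z_i)^2}{\alpha\mathsf P_i}=\frac1\nu. \tag{3}$$

The rule of [1] is equivalent to (3) with $\mathsf V_i$ in place of $\mathsf V_i/\alpha$. Put

$$t_i=1+\nu\mathsf V_i/\beta,\qquad\mathsf N_i^*=\mathsf V_i/t_i.$$

As $\nu$ increases, $\sum_i\mathsf N_i^*$ decreases continuously from $\infty$ to $0$. Choose $\nu$ so that this sum equals $\mathsf N_0$, and define

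$$\Lambda=\sum_i\Big[C_i(\mathsf V_i)+\frac\beta2\log t_i\Big]-\frac{\nu\mathsf N_0}2=\sum_i\Big[C_i(\mathsf V_i)+\frac\beta2\Big(\log t_i-1+\frac1{t_i}\Big)\Big]. \tag{4}$$

**Theorem 1.** *For independent Gaussian inputs and $1<\alpha<\infty$,*

$$\Lambda\le L_\alpha(\mathsf N_0)\le\Lambda+\beta\big(\tfrac12\log m+10\big).$$

*The upper bound is met by independent $\mathcal N(0,\mathsf V_i)$ noises conditioned on $\|N^m\|^2\le\mathsf N_0$.*

*Proof:* Let $\mu=\nu/(2\beta)$, so that $t_i=1+2\mu\mathsf V_i$.

*Lower bound:* Fix a point and drop its index. Let $\phi$ be the $\mathcal N(0,T)$ density, where $T=\mathsf V+\mathsf Z$, and set

$$r(x,y)=\bigg(\frac{\phi(y-x)}{\|\phi(y-X)\|_\alpha}\bigg)^{\alpha-1},\qquad K(n)=\mathbb E\,r(X,X+n+Z).$$

Since $\|r(X,y)\|_\beta=1$ for every $y$, Hölder's inequality gives

$$F(V)\ge\int K\,dV \tag{5}$$

for all $V$, with equality for $V=\mathcal N(0,\mathsf V)$.

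We compute $K$ by three Gaussian integrals. First, $\|\phi(y-X)\|_\alpha\propto e^{-y^2/(2(T+\alpha\mathsf P))}$. Second, for fixed $z$,

$$\mathbb E\,r(X,X+z)\propto\exp\Big[-\frac{(\alpha-1)z^2}{2}\Big(\frac1T-\frac1{T+\mathsf P}\Big)\Big].$$

Third, averaging over $z=n+Z$ gives $K(n)=c\,e^{-n^2/(2\tau)}$, where

$$\tau=\frac{T(T+\mathsf P)}{(\alpha-1)\mathsf P}+\mathsf Z=\beta\Big(\mathsf Z+\frac{\mathsf V}\alpha+\frac{T^2}{\alpha\mathsf P}\Big).$$

By the choice of $\mathsf V$, we have $\tau\ge\beta/\nu$, with equality if $\mathsf V>0$. Thus $K(n)\ge ce^{-\mu n^2}$. The equality case of (5) gives $e^{C(\mathsf V)/\beta}=c\,t^{-1/2}$, whether or not $\mathsf V=0$. Lemma 1 now yields $\beta\log F\ge\Lambda$.

*Upper bound:* Let $S=\mu\sum_i\mathsf N_i^*G_i^2$, so that $\mathbb ES=\mu\mathsf N_0$. Changing the variances from $\mathsf V_i$ to $\mathsf N_i^*$ shows that the conditioning event has probability

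$$p=\theta\,e^{\mu\mathsf N_0}\prod_it_i^{-1/2},\qquad\theta=\mathbb E\big[e^{S-\mathbb ES}\,\mathbf 1\{S\le\mathbb ES\}\big].$$

By (2), the leakage is at most $\Lambda-\beta\log\theta$. It remains to bound $\theta$.

Since $\mu\mathsf N_i^*<1/2$, the variance $\sigma^2$ of $S$ is at most $m$. The variable $R=(S-\mathbb ES)/\sigma$ has $\mathbb ER^4\le15$, the kurtosis of $G^2$. Hölder's inequality gives $\mathbb E|R|\ge15^{-1/2}$, so $\mathbb E[R;R>0]\ge0.129$. Therefore

$$\mathbb E[R;\,0.05\le R\le7]\ge0.129-0.05-15/7^3>0.035.$$

It follows that the density of $R$ exceeds $10^{-3}$ somewhere in $[0.05,7]$. The same argument applies to $[-7,-0.05]$.

A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal [11]. Hence the density of $R$ is at least $10^{-3}$ throughout $[-0.05,0]$, and

$$\theta\ge10^{-3}\int_0^{0.05}e^{-\sqrt m\,s}\,ds\ge\frac{e^{-10}}{\sqrt m}.\qquad∎$$

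**Remark 1.** The conditioned noise can be sampled efficiently. Draw $N_i=\sqrt{\mathsf N_i^*}\,G_i$ and accept the vector with probability $e^{S-\mathbb ES}\mathbf 1\{S\le\mathbb ES\}$. The expected number of trials is $1/\theta=O(\sqrt m)$.

**Corollary 1.** *In the setting of Theorem 1, let $\gamma_\alpha=e\,\alpha^{-1/(\alpha-1)}$. For all $m$, $\mathsf P_i$, $\mathsf Z_i$ and $\mathsf N_0$,*

$$L_\alpha(\mathsf N_0)\ge\Gamma(\gamma_\alpha\mathsf N_0).$$

*No smaller constant has this property.*

*Proof:* The function $\beta(\log t-1+1/t)-\log t$ is minimized at $t=\alpha$, where it equals $-\log\gamma_\alpha$. Hence

$$\frac\beta2\Big(\log t_i-1+\frac1{t_i}\Big)\ge\frac12\max\Big\{0,\log\frac{t_i}{\gamma_\alpha}\Big\}\ge C_i(\gamma_\alpha\mathsf N_i^*)-C_i(t_i\mathsf N_i^*).$$

The second inequality holds because $C_i(v)$ decreases and $C_i(v)+\frac12\log v$ increases. Substituting in (4) gives $\Lambda\ge\sum_iC_i(\gamma_\alpha\mathsf N_i^*)\ge\Gamma(\gamma_\alpha\mathsf N_0)$.

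For sharpness, fix $0<\gamma<\gamma_\alpha$. Take identical points and the budget for which $\mathsf V_i=\alpha$. By convexity, $\Gamma(\gamma\mathsf N_0)=mC(\gamma\mathsf N^*)$. As $\mathsf P\to\infty$ and $\mathsf Z\to0$, equation (3) gives $\nu\to1$, $t\to\alpha$ and $\mathsf N^*\to1$. Thus

$$\frac{\Lambda-\Gamma(\gamma\mathsf N_0)}m\to\frac12\log\frac\gamma{\gamma_\alpha}<0.$$

The left side does not depend on $m$. Fix $\mathsf P$ and $\mathsf Z$ that make it negative. For large $m$, Theorem 1 then gives $L_\alpha(\mathsf N_0)<\Gamma(\gamma\mathsf N_0)$. ∎

The factor $\gamma_\alpha$ tends to $1$ as $\alpha\to1$, in agreement with the optimality of Gaussian noise for Shannon information. It tends to $e$ as $\alpha\to\infty$.

### B. Arbitrary Input Distribution

The second form of (4) is the leakage of a stronger noise plus a divergence penalty. This form extends to all inputs. For $\mathsf N\ge0$, define

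$$\ell_i(\mathsf N)=\beta\inf\Big\{\log F_i(V)+D_{\rm KL}(Q\|V):\int n^2\,dQ\le\mathsf N\Big\}, \tag{6}$$

where $Q$ and $V$ range over probability laws on $\mathbb R$.

**Theorem 2.** *For independent leakage points as in Section II and $\alpha\in(1,\infty]$, the following hold.*

*(a) Each $\ell_i$ is finite, nonincreasing and convex.*

*(b) Every noise satisfies $I_\alpha(U^m;Y^m)\ge\sum_i\ell_i(\mathbb E[N_i^2])$.*

*(c) For $k$ independent copies of a fixed list of $m$ points,*

$$\lim_{k\to\infty}\frac{L_\alpha(k\mathsf N_0)}k=\inf\Big\{\sum_{i=1}^m\ell_i(\mathsf N_i):\sum_i\mathsf N_i\le\mathsf N_0\Big\}.$$

*Proof of (a):* Monotonicity is clear. Also, $0\le\ell_i\le\beta\log F_i(\delta_0)$, where $\delta_0$ is the point mass at zero. Extend $D_{\rm KL}(Q\|V)=\int\log(dQ/dV)\,dQ$ to finite measures $V$. Then

$$\log F_i(V)+D_{\rm KL}(Q\|V)=\min_{s>0}\big[F_i(sV)-1+D_{\rm KL}(Q\|sV)\big].$$

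So $\ell_i/\beta$ is the infimum of $F_i(V)-1+D_{\rm KL}(Q\|V)$ over finite measures $V$ and feasible laws $Q$. This objective is jointly convex and the constraint is linear, so $\ell_i$ is convex.

*Proof of (b):* Let $\mathsf N_i=\mathbb E[N_i^2]$. If $\mathsf N_i>0$, let $-\beta\mu_i\le0$ be the slope of a supporting line of $\ell_i$ at $\mathsf N_i$. Given a compactly supported law $V$, take $Q\propto e^{-\mu_in^2}V$, and let $s$ be its second moment. Then

$$\log F_i(V)-\mu_is-\log\int e^{-\mu_in^2}dV\ \ge\ \frac{\ell_i(s)}\beta\ \ge\ \frac{\ell_i(\mathsf N_i)}\beta-\mu_i(s-\mathsf N_i).$$

This is the hypothesis of Lemma 1 with $\log c_i=\ell_i(\mathsf N_i)/\beta+\mu_i\mathsf N_i$. It extends to all finite measures by homogeneity and monotonicity. If $\mathsf N_i=0$, the hypothesis holds with $\mu_i=\infty$ and $c_i=F_i(\delta_0)\ge e^{\ell_i(0)/\beta}$. Lemma 1 gives the claim.

*Proof of (c):* The lower bound follows from (a) and (b). For the upper bound, note that $\ell_i((1-\epsilon)\mathsf N)\le(1-\epsilon)\ell_i(\mathsf N)+\epsilon\ell_i(0)$. We may therefore choose nearly optimal pairs $(Q_i,V_i)$ with $\sum_i\int n^2dQ_i<\mathsf N_0$.

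Form the product laws on all $km$ points. By the law of large numbers, the ball $\|n\|^2\le k\mathsf N_0$ has probability $1-o(1)$ under the product of the $Q_i$. Let $p$ be its probability under the product of the $V_i$. Data processing gives

$$k\sum_iD_{\rm KL}(Q_i\|V_i)\ge(1-o(1))\log(1/p)-\log2.$$

Conditioning the latter product on the ball and applying (2) completes the proof. ∎

At $\alpha=\infty$, Theorem 2 gives the best exponent of the key-recovery probability. We next compare this exponent with that of Gaussian allocation. Call the leakage *$q$-level* if each $U_i$ is uniform on a finite set and $X_i$ is a deterministic function of $U_i$ with at most $q$ values.

**Theorem 3.** *Consider independent points with $q$-level leakage, where $q\ge2$.*

*(a) For every noise of power at most $\mathsf N_0$, there is an independent Gaussian noise of power at most $52(\log q)\mathsf N_0$ whose key-recovery probability is at most $q$ times as large. This holds for every $m$.*

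*(b) Let $X_i=U_i$ be uniform on $\{1,\dots,q\}$, let $\mathsf Z_i=\mathsf Z\le1/(6q)$, and let $\mathsf N_0=m/q$. As $m\to\infty$, any noise with independent coordinates that matches the optimal key-recovery probability to within $e^{o(m)}$ needs power at least*

$$\Big(\frac{\log q-2}6-o(1)\Big)\mathsf N_0.$$

*Proof of (a):* Take $\alpha=\infty$, fix a point and drop its index. Let $d_j$ be the gaps between consecutive levels. If the artificial noise equals $n$, the success probabilities of nearest-level decoding, summed over the levels, equal

$$\kappa(n)=1+\sum_j\Pr(|n+Z|<d_j/2).$$

This function is even, nonincreasing in $|n|$, and takes values in $[1,q]$. The decoder is optimal for Gaussian noise, and it remains a valid decoder if an independent dither $D$ is added first. Hence

$$F(\mathcal N(0,s))=\mathbb E\,\kappa(\sqrt s\,G),\qquad F(V)\ge\int\mathbb E\,\kappa(n+D)\,V(dn). \tag{7}$$

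Let $h(s)=\log F(\mathcal N(0,s))$. For $\eta>0$, set $\log c=\min_{s\ge0}[h(s)+\eta s]$ and $\mu=52\eta\log q$. We claim that

$$F(V)\ge c\int e^{-\mu n^2}dV\quad\text{for all }V. \tag{8}$$

Since $c\le q$, the integrand in (7) is at least $1\ge ce^{-\mu n^2}$ whenever $\mu n^2>\log q$, for any dither. It thus suffices to take a random variable $N$ with $\mu N^2\le\log q$ and find $D$ such that $\mathbb E\kappa(N+D)\ge c\,\mathbb Ee^{-\mu N^2}$.

Let $v=\mathbb EN^2$. If $v=0$, take $D=0$. Otherwise, take $D\sim\mathcal N(0,v)$ and put $W=(N+D)/\sqrt v$. For real $a$ and $x\ge0$,

$$e^{-a^2/2}\Pr(|G|\le x)\le\Pr(|a+G|\le x)\le\Pr(|G|\le x).$$

With Jensen's inequality, this gives $\Pr(|W|\le x)\ge0.41x$ for $0\le x\le1$. It also gives $\Pr(|W|>1)\ge0.31$.

Let $A$ be independent of $G$, with the law of $|W|$ conditioned on $|W|>1$. Since $\mathbb EW^2=2$, we have $4\mathbb EA^2\le26$. Moreover, $2A|G|$ stochastically dominates $|W|$:

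- If $x\le1$, then $\Pr(2A|G|\le x)\le\Pr(|G|\le x/2)\le0.4x\le\Pr(|W|\le x)$.
- If $x>1$, then $\Pr(2A|G|>x)\ge\Pr(A>x)\Pr(|G|\ge\frac12)\ge\frac{0.6}{0.59}\Pr(|W|>x)$.

By (7) and the definition of $c$,

$$\mathbb E\kappa(N+D)\ge\mathbb E\kappa(2\sqrt v\,AG)\ge c\,\mathbb Ee^{-4\eta vA^2}\ge c(1-26\eta v).$$

On $[0,\log q]$, convexity gives $e^{-x}\le1-x/(2\log q)$. Hence $\mathbb Ee^{-\mu N^2}\le1-26\eta v$, which proves (8).

Put $B=52(\log q)\mathsf N_0$. By Lemma 1, every noise of power at most $\mathsf N_0$ satisfies

$$\log F\ge\sum_i\min_{s\ge0}[h_i(s)+\eta s]-\eta B\quad\text{for all }\eta>0. \tag{9}$$

Discard any point with constant leakage. Each remaining $h_i$ is continuous and positive, and tends to zero at infinity. The sets of minimizers in (9) are compact and vary monotonically and upper semicontinuously with $\eta$. They tend to $0$ as $\eta\to\infty$ and to $\infty$ as $\eta\to0$. So, for some $\eta$, the sums of the smallest and of the largest minimizers bracket $B$.

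Switch from smallest to largest one index at a time. This produces minimizers $s_i$ with $\sum_is_i\ge B$ such that setting one of them to zero meets the budget $B$. By (9), $\sum_ih_i(s_i)\le\log F$. Setting one variance to zero adds at most $\log q$, which proves (a).

*Proof of (b):* In (6), let $V$ be uniform on $\{0,1\}$ and let $Q$ be Bernoulli with mean $1/q$. Removing the physical noise can only increase $F_i$, so $F_i(V)\le(q+1)/2$. Also, $D_{\rm KL}(Q\|V)\le\log2-(\log q)/q$. Theorem 2(c) therefore gives a noise with

$$P_s\le\exp\big(-m(\log q-1)/q+o(m)\big). \tag{10}$$

Now consider independent noise of total power $B$, and let $W_i=N_i+Z_i$. The attacker sees the fractional part of $W_i$. Given that part, let $M$ be the mass of the largest atom of $W_i$, and let $s$ be its second moment. Subtracting this atom from $Y_i$ recovers $U_i$ with probability $M$.

Adding an independent uniform variable on $[-\frac12,\frac12]$ to $W_i$ gives a conditional density bounded by $M$. Hence $s+\frac1{12}\ge\frac1{12M^2}$, and $M\ge(1+12s)^{-1/2}\ge e^{-6s}$. Jensen's inequality and independence give $P_s\ge\exp(-6B-m/q)$. Comparing with (10) proves (b). ∎

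### C. Low-SNR Regime

For Gaussian inputs and fixed finite $\alpha$, the saving vanishes at low SNR. Indeed, (3) gives

$$t_i-1\le\frac{(\alpha-1)\mathsf P_i\mathsf V_i}{(\mathsf V_i+\mathsf Z_i)^2}\le\frac{(\alpha-1)\mathsf P_i}{4\mathsf Z_i},$$

and (4) gives $\Lambda\ge\sum_iC_i(t_i\mathsf N_i^*)$. Thus no noise improves on [1] by a power factor greater than

$$1+(\alpha-1)\max_i\frac{\mathsf P_i}{4\mathsf Z_i}. \tag{11}$$

For key recovery, a fixed saving remains. For one binary point, the constant below follows from [7]. The next result shows that dependence between points cannot improve it.

**Corollary 2.** *Fix $m$ independent points with $q$-level leakage, where the levels of $X_i$ span an interval of length $\Delta_i>0$. As $\mathsf N_0\to\infty$,*

$$L_\infty(\mathsf N_0)\sim\frac{\big(\sum_i\Delta_i^{2/3}\big)^{3/2}}{\sqrt{12\,\mathsf N_0}}.$$

*Independent uniform noise with $\mathsf N_i\propto\Delta_i^{2/3}$ attains this rate. The best independent Gaussian noise has $2\pi$ in place of $12$, and so needs asymptotically $6/\pi$ times the power.*

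*Proof:* Fix a point, shift its extreme levels to $\pm\Delta/2$, and let $b=\sqrt{3\mathsf N}$. Uniform noise on $[-b,b]$ has power $\mathsf N$ and $F\le1+\Delta/(2b)$.

For the lower bound, let $\psi(y)=\frac3{4b}\max\{0,1-y^2/b^2\}$. Decode to the upper extreme with probability $\int_{-\infty}^y\psi$, and to the lower extreme otherwise. This gives $F(V)\ge\int K\,dV$ with

$$K(n)=1+\Delta\,\mathbb E\,\psi(n+Z+T),$$

where $T$ is uniform on $[-\Delta/2,\Delta/2]$ and independent of $Z$. Jensen's inequality gives $\log F(V)+D_{\rm KL}(Q\|V)\ge\int\log K\,dQ$. Since $K\to1$ uniformly as $\mathsf N\to\infty$,

$$\ell(\mathsf N)\ge(1-o(1))\frac{3\Delta}{4b}\Big(1-\frac{\mathsf N+\mathsf Z+\Delta^2/12}{b^2}\Big)\sim\frac\Delta{\sqrt{12\,\mathsf N}}.$$

For Gaussian noise, (7) gives $h(\mathsf N)\sim\Delta/\sqrt{2\pi\mathsf N}$. Both $\ell_i$ and $h_i$ are positive and nonincreasing, so vanishing leakage forces every $\mathsf N_i\to\infty$. The result follows from Theorem 2(b) by minimizing $\sum_i\Delta_i/\sqrt{\mathsf N_i}$ under the budget. ∎

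## IV. Numerical Results

We evaluate Theorem 1 for identical Gaussian points in the limits $m\to\infty$ and $\mathsf Z\to0$. With $\rho=m\mathsf P/\mathsf N_0$, equation (3) reduces to $t^2+(\rho-1)t=\alpha\rho$. The minimum leakage per point is

$$\lambda=\frac12\log(t+\rho)+\frac\beta2\Big(\log t-1+\frac1t\Big).$$

Relative to the allocation of [1] at equal leakage, the fraction of power saved is $1-(e^{2\lambda}-1)/(\alpha\rho)$. Table I lists its values.

**Table I.** Power saved over optimal Gaussian allocation.

| | $\rho=0.1$ | $\rho=1$ | $\rho=10$ | $\rho\to\infty$ |
|---|---|---|---|---|
| $\alpha=2$ | 4.0% | 15.6% | 24.4% | 26.4% |
| $\alpha=10$ | 19.5% | 40.0% | 49.8% | 52.5% |
| $\alpha=100$ | 43.6% | 55.6% | 60.0% | 61.5% |

The saving is substantial at high orders when artificial noise dominates physical noise. It is small when physical noise is strong. For $\mathsf P_i\le2$ and $\mathsf Z_i\ge100$, as in [1, Fig. 2], the bound (11) shows that no noise saves more than $0.5\%$ at $\alpha=2$.

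## V. Conclusion

For independent leakage points and Sibson orders above one, independent noise conditioned on the power budget is asymptotically optimal among all additive noises. Its largest power advantage over Gaussian allocation is exactly $e\,\alpha^{-1/(\alpha-1)}$ for Gaussian inputs and finite $\alpha$. For the key-recovery exponent under $q$-level leakage, the largest advantage is of order $\log q$. Lemma 1 uses the independence of the points, and the limits for general dependent leakage are not addressed here.
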